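# The Value of Random Knapsacks with One or Many Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A knapsack with $m$ unit capacities is packed from $n$ independent, identically distributed objects with nonnegative weights and values. We compare the optimal value $V$ with its fluid relaxation $\Lambda$, which in the setting of Mamer and Schilling is their asymptotic formula. If the values have finite mean, then $E|V-\Lambda|\le 8\sqrt{mM\Lambda}$, where $M$ is the expected largest value. This is best possible up to the constant. Suppose further that values are bounded, and that an object's weights are conditionally i.i.d. given its value and satisfy a uniform positivity condition near zero. Then $V/\Lambda\to1$ in mean whenever $\Lambda\to\infty$, however fast $m$ grows. Finally, for bounded values independent of i.i.d. positive weights, and $m/\log n\to\alpha\in(0,\infty)$, we find the limit of $V$ for all but countably many $\alpha$.

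## 1 INTRODUCTION

We study the random 0–1 program

$$
V_{mn}=\max\sum_{j=1}^nX_j\delta_j\quad\text{subject to}\quad\sum_{j=1}^nW_{ij}\delta_j\le1\quad(i=1,\dots,m),\qquad\delta_j\in\{0,1\}.\tag{1.1}
$$

The objects $(W_{1j},\dots,W_{mj},X_j)$ are independent copies of a nonnegative vector $Z=(W_1,\dots,W_m,X)$. Our aim is to describe $V_{mn}$ when the distribution of $Z$ is irregular or the number of constraints is large.

For $m=1$, put $F(t)=E(W;X\ge tW)$ and $G(t)=E(X;X\ge tW)$. Mamer and Schilling (1988) proved that $V_{1n}$ is asymptotic in probability to $nG\circ F^{-1}(1/n)$. They assumed that $W>0$, that $0<X<1$, that $X/W$ has a density which is eventually positive, and that $G\circ F^{-1}$ is concave near 0. Frieze and Clarke (1984) and Schilling (1990) studied independent uniform coefficients with $m$ fixed. The closest work we know is Schilling (1994). It computes the growth rate for fixed $m$ over a broad class of distributions, and gives bounds for one particular model when $m$ and $n$ grow together. We have not had its full text at hand, and special cases below, particularly in Example 2, may overlap with those bounds.

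For one constraint and unit values, general weight distributions were treated by Bruss and Robertson (1991) and Rhee and Talagrand (1991). Meanti et al. (1990) and van de Geer and Stougie (1991) consider capacities proportional to $n$. Comparisons with a fluid relaxation are also standard in resource allocation when every weight is small relative to its capacity; see Devanur et al. (2019).

Section 2 contains three theorems.

- Theorem 1 assumes only $EX<\infty$ and bounds the distance from $V_{mn}$ to its fluid relaxation for every $m$ and $n$. For bounded values and a fixed distribution it gives almost sure convergence of the ratio in every case in which $V_{mn}$ is unbounded. It thus contains the theorem of Mamer and Schilling, with an error term and without their regularity assumptions.
- Theorem 2 removes every restriction on $m$, for bounded values and conditionally i.i.d. weights satisfying condition (B2) below. The $m$ constraints may then be replaced by their average whenever the fluid value tends to infinity.
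- Theorem 3 treats $m\sim\alpha\log n$, for bounded values independent of i.i.d. positive weights. Here growth stops, and the limit is a step function of $\alpha$.

Section 3 gives examples, including the uniform model with growing $m$, and shows that the bound in Theorem 1 is sharp.

## 2 RESULTS

Throughout, $EX<\infty$ and $\Gamma$ denotes the distribution of $Z$. One case can be set aside. If $X\le t\max_iW_i$ almost surely, then $V_{mn}\le mt$. So for fixed $\Gamma$ there can be growth only if

$$
P(X>t\max_iW_i)>0\quad\text{for every }t.\tag{G}
$$

DEFINITIONS: A *rule* is a measurable function $\phi=\phi(Z)$ with values in $[0,1]$. It is *admissible* if $nE(W_i\phi)\le1$ for all $i$. Let

$$
\Lambda_{mn}=\sup\{nE(X\phi):\phi\text{ admissible}\},\qquad M_n=E\max_{j\le n}X_j,\qquad\overline W=\frac1m\sum_iW_i.
$$

We drop subscripts when convenient. The notation $V\sim x_n$ means that $V/x_n\to1$ in probability.

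**Lemma 1**

*(i) $\Lambda=\min\{\sum_it_i+nE(X-\sum_it_iW_i)^+:t_i\ge0\}$. If $\Gamma$ is invariant under permutations of the weights, then symmetric rules suffice, and*

$$
\Lambda=\min_{t\ge0}\{t+nE(X-t\overline W)^+\}.\tag{2.1}
$$

*(ii) $EV\le\Lambda$. If $X\le\tau$, then $E|V-\Lambda|\le\Lambda-EV+\sqrt{\tau\Lambda}$.*

*(iii) For fixed $\Gamma$, $\Lambda_n$ is nondecreasing and $\Lambda_n/n$ is nonincreasing. If (G) holds, then $\Lambda_n\to\infty$.*

*(iv) If $m=1$ and $nF(t)=1$, then $\Lambda=nG(t)$.*

Proof: The first formula is Lagrange duality on the convex set of rules with all $E(W_i\phi)$ finite. The rule $\phi=0$ is strictly feasible, so there is no duality gap and the minimum is attained. In the symmetric case, average $\phi$ and $(t_i)$ over permutations.

For minimizing $(t_i)$ we have

$$
V\le U:=\sum_it_i+\sum_j\Big(X_j-\sum_it_iW_{ij}\Big)^+,\qquad EU=\Lambda.
$$

If $X\le\tau$, then $\operatorname{Var}U\le\tau\Lambda$, so $2E(V-\Lambda)^+\le E|U-\Lambda|\le\sqrt{\tau\Lambda}$. This gives (ii).

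The monotonicity in (iii) follows from (i). Under (G), fix $t>0$ and let $A=\{X>t\max_iW_i\}$. For large $n$ the rule $t1_A/(nE(X;A))$ is admissible and has value $t$.

For (iv), the rule $1_{\{X\ge tW\}}$ gives $\Lambda\ge nG(t)$, and the multiplier $t$ gives $\Lambda\le t+nG(t)-ntF(t)=nG(t)$. ■

To bound $V$ from below, we sample with a rule and then delete the heaviest objects. This is the alteration method for packing programs (see Bansal et al. (2012)). Lundberg's ruin estimate shows that few deletions are needed, whatever the weights.

**Lemma 2** *Let $\lambda$ be a finite measure on $[0,\infty)$ with $\int w\,\lambda(dw)\le1$, and let $0<\varepsilon<1$. From a Poisson process of intensity $(1-\varepsilon)\lambda$ one can delete an expected number of at most $1/\varepsilon$ points so that the remaining points always sum to at most 1.*

Proof: Put $h(u)=\lambda((u,\infty))$, so that $\int_0^\infty h\le1$. The number of points exceeding $u$ may be realized as $N(h(u))$, where $N$ is a Poisson process of rate $1-\varepsilon$.

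Let $\beta=-\log(1-\varepsilon)\ge\varepsilon$. Since $Ee^{\beta N(s)}=e^{\varepsilon s}$, the process $e^{\beta(N(s)-s)}$ is a supermartingale. Hence $\Delta=\sup_{s\ge0}(N(s)-s)$ satisfies $P(\Delta>r)\le(1-\varepsilon)^r$ for $r=0,1,\dots$, and so $E\lceil\Delta\rceil\le1/\varepsilon$.

Delete the $\lceil\Delta\rceil$ largest points, or all points if there are fewer. For each $u$, at most $h(u)$ of the remaining points exceed $u$. Integrating over $u$ bounds their sum by 1. ■

**Theorem 1** *For every $m$, $n$ and $\Gamma$ with $EX<\infty$,*

$$
E|V_{mn}-\Lambda_{mn}|\le8\sqrt{mM_n\Lambda_{mn}}.
$$

*If $\Gamma$ is fixed, (G) holds, and $M_n=O(\Lambda_n/\log^3\Lambda_n)$, then $V_n/\Lambda_n\to1$ almost surely. The condition on $M_n$ is automatic when $X$ is bounded.*

Proof: Suppose first that $X\le\tau$, and let $\phi$ be admissible. Take a Poisson number $N$ of objects, with mean $n$, and retain each independently with probability $(1-\varepsilon)\phi$. Lemma 2 applies to each constraint. After all the deletions the remaining objects fit, so

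$$
EV_N\ge(1-\varepsilon)nE(X\phi)-m\tau/\varepsilon.
$$

Optimizing over $\phi$ and $\varepsilon$ gives $EV_N\ge\Lambda-2\sqrt{m\tau\Lambda}$. (This is trivial if $m\tau\ge\Lambda$.)

For $r>n$, restricting an optimal packing of $r$ objects to a random $n$-subset shows that $EV_r\le(r/n)EV_n$. For $r\le n$ we have $EV_r\le EV_n$. Since $E(N-n)^+\le\sqrt n/2$ and $\Lambda\le n\tau$,

$$
EV_N\le EV_n+\frac{\Lambda}{2\sqrt n}\le EV_n+\tfrac12\sqrt{\tau\Lambda}.
$$

Therefore, by Lemma 1(ii),

$$
\Lambda-EV\le\tfrac52\sqrt{m\tau\Lambda},\qquad E|V-\Lambda|\le\tfrac72\sqrt{m\tau\Lambda}.\tag{2.2}
$$

In general, let $\tau=\inf\{u\ge0:nP(X>u)\le1\}$ and $\sigma=nE(X-\tau)^+$. Because $1-(1-p)^n\ge(1-1/e)\min(1,np)$,

$$
\tau+\sigma=\int_0^\infty\min(1,nP(X>u))\,du\le1.6M_n.
$$

Replacing $X$ by $\min(X,\tau)$ lowers each of $EV$ and $\Lambda$ by at most $\sigma$, and never raises $V$. Thus $E|V-\Lambda|\le\frac72\sqrt{m\tau\Lambda}+2\sigma$. If $M_n\le\Lambda$, this is at most $8\sqrt{mM_n\Lambda}$. If $M_n>\Lambda$, use $E|V-\Lambda|\le2\Lambda$.

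For the almost sure statement, fix $\gamma>1$ and let $n_r$ be the least $n$ with $\Lambda_n\ge\gamma^r$. By Lemma 1(iii), $\Lambda_{n_r}/\gamma^r\to1$. Then $E|V_{n_r}/\Lambda_{n_r}-1|=O(r^{-3/2})$ is summable, so the ratio tends to 1 almost surely along $(n_r)$. Since $V_n$ and $\Lambda_n$ are monotone, all limit points of $V_n/\Lambda_n$ lie in $[1/\gamma,\gamma]$. Let $\gamma\downarrow1$. ■

The hypotheses of Mamer and Schilling imply (G), and by Lemma 1(iv) their formula equals $\Lambda_{1n}$ for large $n$. Their theorem follows.

For bounded values, Theorem 1 gives $V\sim\Lambda$ when $m=o(\Lambda)$. Example 3 shows that no weaker restriction suffices for general $\Gamma$. We next remove the restriction for a natural $m$-constraint version of their model.

Fix a distribution $F_{WX}$ on $[0,\infty)\times[0,1]$, and let $\mu_x$ be the conditional distribution of $W$ given $X=x$. We assume:

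(B1) An object is formed by drawing $X$ and then drawing $W_1,\dots,W_m$ independently from $\mu_X$.

(B2) For each $\delta>0$ there is $c>0$ such that $\mu_x([c,\delta])\ge c$ for all $x$.

Condition (B2) holds if the conditional densities of $W$ are uniformly bounded below near 0. If $W>0$ is independent of $X$, it is no restriction: when it fails, $W$ is bounded away from 0 and $\Lambda$ is bounded.

We shall use Cramér's exponential change of measure. For $\theta>0$, write $L_x(\theta)=\int e^{-\theta w}\mu_x(dw)$ and $\mu_{x,\theta}(dw)=e^{-\theta w}\mu_x(dw)/L_x(\theta)$.

**Lemma 3** *Assume (B2). Given $\eta,\Theta>0$, there is $a_0>0$ with the following property. For all $x$ and all $0<a\le a_0$, there is $\theta\ge\Theta$ such that $\mu_{x,\theta}$ has mean $a$ and second moment at most $\eta a$.*

Proof: Let $a_x(\theta)$ and $s_x(\theta)$ be the two moments, and take $\delta,c$ as in (B2). Then $\int we^{-\theta w}\mu_x(dw)\ge c^2e^{-\theta\delta}$. For $\theta\ge1/\delta$, splitting the second moment at $w=2\delta$ gives

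$$
a_x(\theta)\le\frac{s_x(\theta)}{a_x(\theta)}\le2\delta+4\delta^2c^{-2}e^{-\theta\delta}.
$$

So $a_x$ and $s_x/a_x$ tend to 0 uniformly in $x$ as $\theta\to\infty$. Increase $\Theta$ until $s_x/a_x\le\eta$ for all $\theta\ge\Theta$. Since $L_x\le1$, we have $a_x(\Theta)\ge a_0:=c^2e^{-\Theta\delta}$. The function $a_x$ is continuous and strictly decreasing, so the required $\theta$ exists. It is unique and measurable in $(x,a)$. ■

The next lemma uses rejection sampling to find most of a prescribed random packing among the actual objects. The idea of controlling the cost of rejection sampling by relative entropy, which we use in applying it, is familiar from information theory (Harsha et al. (2010)).

**Lemma 4** *Let $1\le k\le n$, $b=\lfloor n/k\rfloor$ and $B>0$. Let $Q\ll\Gamma^k$ be a distribution of sequences $(Y_1,\dots,Y_k)$ of objects, with values $x_1,\dots,x_k$. Let $f_j$ be the conditional density of $Y_j$ with respect to $\Gamma$, given $Y_1,\dots,Y_{j-1}$. Using extra randomness, one can select from the $n$ objects a subsequence of a $Q$-distributed sequence, with expected total value*

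$$
(1-e^{-b/B})\sum_{j=1}^kE_Q\big(x_j;\,f_j(Y_j)\le B\big).
$$

Proof: Form $k$ disjoint batches of $b$ objects. Having constructed $Y_1,\dots,Y_{j-1}$, mark each object $z$ of batch $j$ with probability $f_j(z)1_{\{f_j(z)\le B\}}/B$. Put $\gamma=\int_{\{f_j\le B\}}f_j\,d\Gamma\le1$. If $\gamma=0$, nothing is marked. Otherwise the first marked object, when there is one, has subprobability density

$$
\frac{1-(1-\gamma/B)^b}{\gamma}\,f_j1_{\{f_j\le B\}}.
$$

The leading factor is at least $(1-e^{-\gamma b/B})/\gamma\ge1-e^{-b/B}$. Select this object with the probability that reduces the factor to exactly $1-e^{-b/B}$, and call it $Y_j$.

If nothing is selected, draw a fictitious $Y_j$ from the normalized remainder of the measure $f_j\Gamma$. Overall, $Y_j$ has conditional density $f_j$, and the selected objects have the stated expected value. ■

**Theorem 2** *Assume $0\le X\le1$, (B1) and (B2).*

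*(i) For each $\varepsilon>0$ there is $\Lambda_0$, depending only on $\varepsilon$ and $F_{WX}$, such that*

$$
E|V_{mn}-\Lambda_{mn}|\le\varepsilon\Lambda_{mn}\quad\text{for all }m,n\text{ with }\Lambda_{mn}\ge\Lambda_0.
$$

*Here $\Lambda_{mn}$ is given by the one-constraint formula (2.1).*

*(ii) If $EX>0$, $n\to\infty$ and $m=o(\log n)$, then $\Lambda_{mn}\to\infty$, and so $V_{mn}\sim\Lambda_{mn}$.*

*(iii) If $\sup_x\mu_x([0,\delta])\to0$ as $\delta\to0$, then for each $\alpha>0$, $\Lambda_{mn}$ is bounded over $m\ge\alpha\log n$.*

Proof: Fix $0<\varepsilon<1/10$. Asymptotic notation in the proof of (i) refers to $\Lambda\to\infty$ and is uniform in $m$, $n$ and $x$. By Lemma 1(ii), it suffices to show that $EV\ge(1-9\varepsilon)\Lambda-o(\Lambda)$.

*Step 1: dividing the capacity.* Choose a symmetric rule $\phi$ with $nE(W_i\phi)\le1-6\varepsilon$ and $nE(X\phi)\ge(1-7\varepsilon)\Lambda$. Put

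$$
\pi(x)=E(\phi\mid X=x),\qquad a(x)=\frac{E(W_1\phi\mid X=x)}{\pi(x)},\qquad\rho(dx)=n\pi(x)P(X\in dx).
$$

Points with $\pi(x)=0$ are $\rho$-null and will be ignored. Let $\tau=\varepsilon^4\Lambda/m$, and define

$$
A=\{x\le\tau\},\qquad H=\{x>\tau:a(x)\le x/(\varepsilon\Lambda)\}.
$$

Write $c_A=\int_Aa\,d\rho$ and $v_A=\int_Ax\,d\rho$, and similarly for $H$. Outside $A\cup H$ we have $x<\varepsilon\Lambda a(x)$. Hence

$$
c_A+c_H\le1-6\varepsilon,\qquad(1-8\varepsilon)\Lambda\le v_A+v_H\le\Lambda.
$$

Give capacity $c_A+\varepsilon$ in every constraint to the objects with values in $A$. The fluid value of this problem lies between $v_A$ and $\Lambda$, and its values are at most $\tau$. By (2.2), its expected optimum is at least $v_A-\frac52\varepsilon^2\Lambda\ge v_A-\varepsilon\Lambda$.

It remains to obtain expected value $v_H-o(\Lambda)$ from objects with values in $H$, using capacity $c_H+5\varepsilon$. Let $\kappa=\rho(H)$. Then $\kappa\le n$ and $\kappa\le\Lambda/\tau=m/\varepsilon^4$. If $\kappa<1$, then $v_H<1$ and we are done. Otherwise put $k=\lfloor\kappa\rfloor$.

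*Step 2: slightly heavier objects are abundant.* For $x\in H$ set

$$
a'(x)=a(x)+\frac{2\varepsilon x}{\Lambda}\le\frac{2x}{\varepsilon\Lambda}.
$$

By Lemma 3 there are $\eta=o(1)$, $\Theta\to\infty$ and $\theta(x)\ge\Theta$ such that $\nu_x=\mu_{x,\theta(x)}$ has mean $a'(x)$ and second moment at most $\eta a'(x)$.

Let $R$ be the distribution of an object whose value $x$ is drawn from $\rho|_H/\kappa$ and whose weights are then drawn independently from $\nu_x$. Jensen's inequality and the symmetry of $\phi$ give

$$
L_x(\theta)^m\ge E\big(\phi e^{-\theta\sum_iW_i}\mid X=x\big)\ge\pi(x)e^{-\theta ma(x)}.
$$

So for $x\in H$,

$$
\frac{dR}{d\Gamma}(w,x)=\frac{n\pi(x)e^{-\theta(x)\sum_iw_i}}{\kappa L_x(\theta(x))^m}\le\frac n\kappa\exp\Big(-\theta(x)\Big(\sum_iw_i-ma(x)\Big)\Big).
$$

Call an object *heavy* if $\sum_iw_i\ge m(a(x)+\varepsilon x/\Lambda)$. For heavy objects,

$$
\frac{dR}{d\Gamma}\le\frac n\kappa e^{-2T(x)},\qquad\text{where}\quad T(x)=\frac{\varepsilon\Theta mx}{2\Lambda}\ge\frac{\varepsilon^5\Theta}2.\tag{2.3}
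$$

*Step 3: a random packing.* We define a distribution $Q$ of sequences $(Y_1,\dots,Y_k)$. First draw values $x_1,\dots,x_k$ independently from $\rho|_H/\kappa$, and condition on $\sum_ja'(x_j)\le c_H+3\varepsilon$.

Before conditioning, this sum has mean at most $c_H+2\varepsilon$ and variance at most $2/(\varepsilon\Lambda)$. The conditioning event therefore has probability $1-o(1)$. Also before conditioning, $\sum_jx_j$ has mean between $v_H-1$ and $\Lambda$, and second moment at most $\Lambda^2+\Lambda$. By the Cauchy–Schwarz inequality,

$$
v_H-o(\Lambda)\le E_Q\sum_jx_j\le2\Lambda.\tag{2.4}
$$

Given the values, draw the $m$ rows of weights independently. Each row $(u_1,\dots,u_k)$ is drawn from $\nu_{x_1}\times\dots\times\nu_{x_k}$, conditioned on $S=\sum_ju_j\le c_H+5\varepsilon$. Thus $Y_1,\dots,Y_k$ always fit in the allotted capacity.

Before conditioning, $S$ and each $S-u_j$ have mean at most $c_H+3\varepsilon$ and variance at most $\eta$. For large $\Lambda$, each of the $m+1$ conditioning events therefore has probability at least $1/2$, and

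$$
dQ/dR^k\le2^{m+1}.\tag{2.5}
$$

Moreover, before conditioning,

$$
\begin{aligned}
E(u_j;S>c_H+5\varepsilon)&\le E(u_j;u_j>\varepsilon)+a'(x_j)P(S-u_j>c_H+4\varepsilon)\\
&\le(\eta/\varepsilon+\eta/\varepsilon^2)\,a'(x_j)=o(x_j/\Lambda).
\end{aligned}
$$

So under $Q$, given the values, the $m$ weights of $Y_j$ are independent, with mean at least $a(x_j)+\frac32\varepsilon x_j/\Lambda$ and variance at most $4\eta x_j/(\varepsilon\Lambda)$. Chebyshev's inequality and $x_j>\tau$ give

$$
Q(Y_j\text{ is not heavy}\mid x_1,\dots,x_k)\le\frac{16\eta\Lambda}{\varepsilon^3mx_j}\le\frac{16\eta}{\varepsilon^7}=o(1).\tag{2.6}
$$

*Step 4: finding the packing.* Let $g_j$ be the conditional density of $Y_j$ with respect to $R$, given its predecessors, evaluated at $Y_j$. By (2.5), $\prod_jg_j\le2^{m+1}$. Since $-u\log u\le1$, we also have $E_Q(\log g_j)^-\le1$. Hence

$$
\sum_jE_Q(\log g_j)^+\le m+1+k\le3m/\varepsilon^4.
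$$

The ratio $x/T(x)$ is constant, so

$$
\sum_jE_Q\big(x_j;\log g_j>T(x_j)\big)\le\frac{2\Lambda}{\varepsilon\Theta m}\cdot\frac{3m}{\varepsilon^4}=o(\Lambda).\tag{2.7}
$$

If $Y_j$ is heavy and $\log g_j\le T(x_j)$, then (2.3) gives

$$
f_j(Y_j)=g_j\frac{dR}{d\Gamma}(Y_j)\le B:=\frac n\kappa e^{-\varepsilon^5\Theta/2}.
$$

Also $b=\lfloor n/k\rfloor\ge n/(2\kappa)$, so $b/B\to\infty$. By (2.4), (2.6) and (2.7), Lemma 4 selects objects of expected value at least $v_H-o(\Lambda)$. They have values in $H$, so they are distinct from the objects used in Step 1. This proves (i).

For (ii), take $\delta,c$ as in (B2). The rule

$$
\phi=\frac{1_{\{\max_iW_i\le\delta\}}}{n\delta\,\mu_X([0,\delta])^m}
$$

is admissible once $n\delta c^m\ge1$, which holds eventually when $m=o(\log n)$. Its value is $EX/\delta$, and $\delta$ is arbitrary.

For (iii), choose $t$ so that $q=\sup_x\mu_x([0,2/t])$ satisfies $2\sqrt q\le e^{-1/\alpha}$. If $\overline W<1/t$, at least half the weights are at most $2/t$. Then (2.1) gives $\Lambda\le t+n2^mq^{m/2}\le t+1$. ■

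We turn to $m$ of order $\log n$. Let the weights be i.i.d. with distribution $\mu$ on $(0,\infty)$, and define

$$
p_k=\mu^k\{u_1+\dots+u_k\le1\},\qquad d_k=\frac1k\log\frac1{p_k}\in[0,\infty].
$$

When $p_k>0$, let $q$ be $\mu^k$ conditioned on $u_1+\dots+u_k\le1$. Let $h_\ell$ be the density of its first $\ell$ coordinates with respect to $\mu^\ell$. Put $D_\ell=E_q\log h_\ell$ and $D_0=0$. The next lemma is a form of the inequality of Han (1978).

**Lemma 5** *If $p_k>0$, then $D_0,\dots,D_k$ is a convex sequence and $\ell d_\ell\le D_\ell\le\ell d_k$ for $1\le\ell\le k$. The sequence $(d_k)$ is nondecreasing and tends to infinity.*

Proof: The increment $D_\ell-D_{\ell-1}$ is the expected relative entropy, with respect to $\mu$, of $u_\ell$ given $u_1,\dots,u_{\ell-1}$. By exchangeability and convexity of relative entropy, it is nondecreasing in $\ell$. Since $D_k=kd_k$, we obtain $D_\ell\le\ell d_k$.

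The density $h_\ell$ is supported on a set of measure at most $p_\ell$, so Jensen's inequality gives $D_\ell\ge\ell d_\ell$. Thus $(d_k)$ is nondecreasing. Finally, $p_k\le e^\theta(Ee^{-\theta W})^k$ for every $\theta>0$, and $Ee^{-\theta W}\to0$ as $\theta\to\infty$. ■

**Theorem 3** *Let the weights be i.i.d., positive and independent of the values, and let $\operatorname{ess\,sup}X=1$. Suppose $n\to\infty$ and $m/\log n\to\alpha\in(0,\infty)$. Put*

$$
K_-=\#\{k\ge1:\alpha d_k<1\},\qquad K_+=\#\{k\ge1:\alpha d_k\le1\}.
$$

*Then $P(K_--\varepsilon\le V_{mn}\le K_+)\to1$ for each $\varepsilon>0$. In particular, if $\alpha d_k\ne1$ for all $k$, then $V_{mn}\to K_-$ in probability.*

Proof: For $k=K_++1$, the expected number of $k$-sets of objects that fit is at most $n^kp_k^m\to0$. This gives the upper bound.

For the lower bound we may suppose $k=K_-\ge1$. We use a truncated second moment argument. Choose $\delta>0$ with $\alpha(d_k+\delta)<1$. Call a $k$-set *typical* if it fits and each nonempty subset $J$, of size $\ell$, satisfies

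$$
\prod_{i=1}^mh_\ell\big((W_{ij})_{j\in J}\big)\le e^{m(D_\ell+\delta)}.
$$

Given that the set fits, its $m$ rows are independent with distribution $q$. By the law of large numbers, it is typical with probability $(1-o(1))p_k^m$.

Given the objects in $J$, the probability that a specified $k$-set containing $J$ fits is $p_k^m$ times the product above. So for two $k$-sets sharing $\ell\ge1$ objects,

$$
P(\text{both are typical})\le p_k^{2m}e^{m(D_\ell+\delta)}.\tag{2.8}
$$

Let $N$ count the typical sets all of whose values exceed $1-\varepsilon/k$. Then $EN$ is of order $n^kp_k^m$. Disjoint sets are independent, and $O(n^{2k-\ell})$ pairs of sets share $\ell$ objects. By (2.8) and Lemma 5,

$$
\frac{\operatorname{Var}N}{(EN)^2}=O\Big(\sum_{\ell=1}^kn^{-\ell}e^{m\ell(d_k+\delta)}\Big)\to0.
$$

Hence $P(V\ge k-\varepsilon)\ge P(N>0)\to1$. ■

## 3 Examples

**Example 1** (unbounded values). Let $m=1$, let $W$ be uniform on $(0,1)$, and let $X\ge0$ be independent of $W$, with $0<EX^2<\infty$. As $t\to\infty$,

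$$
tE(X-tW)^+=E\int_0^t(X-u)^+du\ \uparrow\ \tfrac12EX^2.
$$

By (2.1), $\Lambda_n\sim\sqrt{2nEX^2}$. Also $M_n^2\le E\max_jX_j^2=o(n)$. Theorem 1 therefore gives $V_n\sim\sqrt{2nEX^2}$. For uniform $X$ this is the value $\sqrt{2n/3}$ of Frieze and Clarke (1984).

**Example 2** (the uniform model). Let all weights and values be independent and uniform on $(0,1)$, and let $n\to\infty$. Put

$$
U_{mn}=(m+1)\Big(\frac n{(m+2)!}\Big)^{1/(m+1)},\qquad\alpha_1=\infty,\qquad\alpha_k=\frac k{\log k!}\quad(k\ge2).
$$

Schilling (1990) proved $V\sim U$ for fixed $m$. We show the following.

(a) $V_{mn}\sim U_{mn}$ if and only if $m=o(\log n)$.

(b) If $m/\log n\to\alpha$ with $\alpha_{k+1}<\alpha<\alpha_k$, then $V_{mn}\to k$ in probability. The limit is 1 if $m/\log n\to\infty$.

(c) If $k\ge2$ and $n^k/(k!)^{m+1}\to\lambda\in(0,\infty)$, then $V_{mn}\ge k-1-o(1)$ in probability, and

$$
P(V_{mn}\le k-y)\to\exp(-\lambda y^k/k!)\qquad(0\le y\le1).
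$$

Since $p_k=1/k!$, part (b) follows from Theorem 3. For its last assertion, note that $V$ is nonincreasing in $m$ and that one object always fits.

For (a), the integral of $(x-t\overline w)^+$ over $x\in[0,1]$ and $w\in[0,\infty)^m$ is $m^m/((m+2)!\,t^m)$. Substituting this for the expectation in (2.1) and minimizing gives $\Lambda\le U$.

For a lower bound, tile the orthant by unit cubes with lower corners $z\in\{0,1,\dots\}^m$. No cube contributes more than the one at the origin, and only cubes with $\sum_iz_i\le m/t$ contribute. For $t\ge t_0>1$, their number is at most

$$
\sum_zt_0^{\,m/t_0-\sum_iz_i}=\gamma^m,\qquad\gamma=\frac{t_0^{1/t_0}}{1-1/t_0}.
$$

The expression minimized in (2.1) is thus at least $U/\gamma$ for $t\ge t_0$. By monotonicity of the expectation, it is at least $U/\gamma-t_0$ for $t<t_0$. Since $\gamma\to1$ as $t_0\to\infty$, we have $\Lambda/U\to1$ whenever $U\to\infty$. If $m=o(\log n)$, Theorem 2 gives $U\ge\Lambda\to\infty$ and hence $V\sim U$.

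Otherwise, $m/\log n\to\alpha\in(0,\infty]$ along a subsequence, and there $U\to e^{1+1/\alpha}$. With probability tending to 1, $V$ is at most the largest $k$ for which $(k!)^{1/k}\le e^{1/\alpha}$. This $k$ satisfies $k<e(k!)^{1/k}\le e^{1+1/\alpha}$, so $V\sim U$ fails.

In (c), $m/\log n\to\alpha=\alpha_k$, and Theorem 3 gives the first assertion. We use the Poisson approximation of Arratia, Goldstein and Gordon (1989). Suppose each indicator $I_s$ is independent of the family of indicators outside a neighborhood $B_s$. Then $\sum_sI_s$ is within total variation distance $2(b_1+b_2)$ of a Poisson variable with the same mean, where

$$
b_1=\sum_s\sum_{s'\in B_s}EI_s\,EI_{s'},\qquad b_2=\sum_s\sum_{s'\in B_s\setminus\{s\}}E(I_sI_{s'}).
$$

Let $I_s$ indicate that the $k$-set $s$ is typical and has value greater than $k-y$. Let $B_s$ consist of the sets meeting $s$. The mean of $\sum_sI_s$ tends to $\lambda y^k/k!$, and $b_1=O(1/n)$.

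Under $q$, the coordinates $u_1,u_2$ are dependent, so $D_2>2D_1$. Convexity then gives $\alpha D_\ell<\alpha\ell d_k=\ell$ for $1\le\ell<k$. For small enough $\delta$, (2.8) shows that $b_2\to0$. The expected numbers of atypical $k$-sets that fit, and of $(k+1)$-sets that fit, both tend to 0. Smaller sets have value at most $k-1$. This proves (c).

**Example 3** (Theorem 1 is sharp). Let $n=2mr$ for a positive integer $r$. With probability $1/2$ an object is zero. Otherwise it has value 1, weight $1/r$ in one uniformly chosen constraint, and weight 0 in the others. Then $\Lambda=mr$ and $V=\sum_i\min(N_i,r)$, where $N_i$ is binomial with mean $r$.

The variance of $N_i$ is at least $r/2$, and its fourth central moment is at most $4r^2$. Hölder's inequality gives

$$
\Lambda-EV=\frac m2E|N_1-r|\ge\frac m2\cdot\frac{(r/2)^{3/2}}{2r}\ge\frac1{12}\sqrt{m\Lambda}.
$$

Since $M_n\le1$, the bound in Theorem 1 has the correct order for every $m$. Holding $r$ fixed shows that $V\sim\Lambda$ can fail when $\Lambda/m$ is any fixed positive integer.

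**Example 4** (condition (B2) cannot be omitted). Let $X=1$, let the weights be independent and equal to $0$ or $2/3$ with equal probability, and let $n=2^{m+1}$. Each constraint admits at most one object of positive weight, so $EV\le m+2$. The rule equal to $3/4$ on objects with exactly one positive weight, and 0 elsewhere, is admissible and has value $3m/2$. Thus $\Lambda\to\infty$ while $\limsup EV/\Lambda\le2/3$.
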